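# A Fully Dynamic Asymptotic Approximation Scheme for Multigraph Edge Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study edge coloring of an $n$-node multigraph whose edges are inserted and deleted one at a time. Fix $\epsilon>0$ and an upper bound $D$ on the degrees. We give a randomized data structure that keeps an explicit proper edge coloring with at most $\max\{\chi',(1+\epsilon)D+O(1/\epsilon^2)\}$ colors, where $\chi'$ is the chromatic index of the current multigraph. The coloring is therefore optimal whenever $\chi'$ is the larger term. For constant $\epsilon$, every single update recolors $O(\log n)$ edges and takes time $O(\log^2(nD))$ with high probability, even against an adversary who sees the coloring. The main tool is an extension theorem: with $(1+\epsilon)D+O(1/\epsilon^2)$ or more colors, any partial coloring extends to one more edge by $O(\log n)$ changes, unless a small dense odd set makes this impossible.

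## 1 Introduction

An edge coloring of a multigraph $G=(V,E)$ partitions $E$ into matchings, and the chromatic index $\chi'$ is the least number of matchings that suffices. If the edges are communication requests, a coloring is a schedule. Requests come and go, and one would like to repair a good schedule rather than compute it again.

Write $n=|V|$, and let $E[X]$ be the set of edges inside $X\subseteq V$. The two standard lower bounds are

$$\chi'\ge\Delta:=\max_{v\in V}\deg(v),\tag{1.1}$$

$$\chi'\ge\Gamma:=\max_{|X|\ge3\text{ odd}}\frac{2|E[X]|}{|X|-1}.\tag{1.2}$$

Sanders and Steurer [19] obtained $(1+\epsilon)\chi'+O(1/\epsilon)$ colors in time $O(n+\Delta)$ per edge, for constant $\epsilon$. Later work reached $\max\{\lceil\Gamma\rceil,\Delta+O(\sqrt\Delta)\}$ colors [9, 20], and then the Goldberg–Seymour bound $\max\{\lceil\Gamma\rceil,\Delta+1\}$ [8], also in polynomial time [7, 16]. These algorithms repeatedly *shift* an alternating path, that is, exchange its two colors. Such a path can run through the whole graph.

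For simple graphs, colorings with $(1+\epsilon)\Delta$ colors can be maintained in polylogarithmic time per update, or faster [5, 10, 12, 13, 15]. That many colors may not suffice for a multigraph. We know of no earlier dynamic algorithm with polylogarithmic update time that comes arbitrarily close to $\chi'$.

Suppose that all degrees are at most $D$, let $0<\epsilon\le1$ be constant, and put
$$k=\lceil(1+\epsilon)D\rceil+100\lceil2/\epsilon\rceil^2 .$$
We prove two results.

- **Local extension (Theorem 2.1).** Take any partial coloring with $q\ge k$ colors and an uncolored edge $e$. If the colored edges together with $e$ can be $q$-colored at all, this can be done by changing $O(\log n)$ edges. For small $\epsilon$, the order $\log n$ is best possible even for simple graphs [6].
- **Dynamic coloring (Theorem 3.1).** Under insertions and deletions we maintain a coloring with $\max\{k,\chi'\}$ colors. Every update changes $O(\log n)$ edges and takes time $O(\log^2(nD))$ with high probability. Moreover, for all $q\ge k$ simultaneously, the first $q$ colors cover as many edges as any $q$ matchings can.

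If the coloring only has to be available through queries, $D$ can be replaced by the current maximum degree at the cost of another logarithmic factor (Corollary 3.1). The hidden constants are $2^{O(\epsilon^{-2}\log(2/\epsilon))}$.

It is useful to see why the known technique for simple graphs does not carry over. There, one alternating path suffices to color an edge. If this path is long, one uncolors a random edge on it, shifts the initial piece, and continues from the new uncolored edge. A path has only two ends, so few runs of this process can meet at one node. Their number grows geometrically, and the process stops after $O(\log n)$ steps.

In a multigraph the path may return and close an odd cycle, and several shifts are then needed. This causes two problems. First, truncating each shift replaces one uncolored edge by several. Second, a preliminary shift can open an alternating path in its middle, so many runs can enter the same path and the counting fails.

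For the first problem we use the color orbits of [19]: a missing color can be carried along a path until one of its edges becomes colorable. We turn this into an operation that *cuts* a long path while leaving a given set of colors otherwise untouched. At most one of the shifts in a carry is long, so the recursion does not branch. For the second problem we let the preliminary shifts happen everywhere in the graph at once, at random and independently of the run. This global coloring is never computed. It is only evaluated near the places we visit, but it restores the counting argument.

Section 2 proves the extension theorem. Section 3 adds deletions and keeps the number of colors optimal above $k$. Section 4 lists what remains open.

**Related Work** Truncated alternating paths were developed by Duan, He and Zhang [12], Grebík and Pikhurko [14], Bernshteyn [2], and Christiansen [10]. Backtracking at self-intersections, and its analysis by counting runs, follow Bernshteyn and Dhawan [3]. Evaluating a global process locally is an idea of Parnas and Ron [18]. For multigraphs, fast static algorithms are known for Shannon's bound $3\Delta/2$ and for Vizing's bound $\Delta+\mu$, where $\mu$ is the largest multiplicity [1, 11]. Greedy colorings with $2\Delta-1$ colors can be maintained in logarithmic time [4]. Kahn [17] first showed that (1.1) and (1.2) determine $\chi'$ asymptotically.

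The trees in Sections 2.4 and 2.5 are due to Tashkinov [22], and our treatment follows [9, 20, 21]. We give full proofs because we need them to survive our cuts. The new parts are the cutting procedure and the update procedure.

## 2 A Local Extension Algorithm

The algorithm grows a tree from the uncolored edge. It stops when the nodes of the tree form a set that is too dense, or when two of them miss the same color. In the second case the edge can be colored by a bounded number of shifts. The tree has $O(1/\epsilon)$ nodes and depends on only $O(1/\epsilon)$ colors. Whenever a path to be shifted is long, we cut it with the help of the other colors.

Sections 2.2 and 2.3 develop the cut. Sections 2.4 and 2.5 deal with the tree.

**2.1 Notation** Multigraphs have no loops, $n\ge2$ nodes, and degrees at most $D$. Put
$$L=\lceil2/\epsilon\rceil,\qquad k=\lceil(1+\epsilon)D\rceil+100L^2,\qquad p=(4L)^{-4L},\qquad \ell=(16/p)^2 .$$
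The symbol $O_\epsilon$ hides factors depending only on $\epsilon$.

Let $q\ge k$. A *$q$-coloring* properly assigns colors from $[q]=\{1,\dots,q\}$ to some of the edges. A node *misses* a color if none of its edges has that color. Since $D\le(q-100L^2)/(1+\epsilon)$, every node misses at least
$$q-D\ \ge\ q/L+50L^2\tag{2.1}$$
colors. In particular, among any $L$ nodes there are two that miss a common color.

An *$a,b$-component* is a component of the spanning subgraph formed by the edges colored $a$ or $b$. It is an even cycle or a path, possibly a single node. It is *short* if it has at most $\ell$ edges. *Shifting* it exchanges $a$ and $b$ on its edges.

A node $v$ that misses $a$ is an end of its component, which we call the *$a,b$-path at $v$*. After this path is shifted, $v$ misses $b$. A shift changes missing colors only at the ends of the path, and only for $a$ and $b$.

A *slot* is a pair $(v,c)$. It holds the edge of color $c$ at $v$, or it is empty.

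A node of $X\subseteq V$ is *exposed* for a color $c$ if no $c$-edge inside $X$ covers it. The color is *full* on $X$ if exactly one node is exposed. A set $X$ with $|X|\ge3$ is *tight* if all $q$ colors are full on it. Equivalently, $|X|$ is odd and $X$ contains $q(|X|-1)/2$ colored edges. So tightness depends only on which edges are colored, and no further edge inside a tight set can be added.

For running times we put $N=nD$ and assume $q\le2k$. For each node and each adjacent pair of nodes, we store the edges in a balanced search tree ordered by color, with subtree sizes. Reading a slot, recoloring an edge, or counting the edges in a range of colors takes time $O_\epsilon(\log N)$. By repeatedly halving the range, we find each of the following in time $O_\epsilon(\log^2N)$:

- a color missing at a given node and outside a given set of at most $2L$ colors;
- a color missing at two of $L$ given nodes, by keeping a range in which they have more empty slots than there are colors;
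- the least color that is not full on a given odd set of fewer than $L$ nodes.

**2.2 Random Shifts of Short Components** Fix a $q$-coloring $\varphi$ for this subsection and the next.

DEFINITION 2.1. (EXPERIMENT) *An* experiment $\omega$ *consists of independent uniform choices of a number $r\in[2L]$, colors $\alpha,\gamma_1,\dots,\gamma_{2L}\in[q]$, and bits $\xi(j,x)$ for $j\in[2L]$ and $x\in V$. Its* colors *are $C(\omega)=\{\alpha,\gamma_1,\dots,\gamma_r\}$.*

*Let $\varphi_0=\varphi$. If $\alpha,\gamma_1,\dots,\gamma_j$ are distinct, obtain $\varphi_j$ from $\varphi_{j-1}$ by shifting every short $\alpha,\gamma_j$-component whose smallest node $x$ has $\xi(j,x)=1$. Put $\psi_\omega=\varphi_{r-1}$.*

DEFINITION 2.2. (TRIAL) *Let $P$ be a path with $\ell$ edges and $F$ a set of colors. A* trial *on $P$ chooses one of the $2\ell$ oriented edges $uv$ of $P$ uniformly, and independently an experiment $\omega$. It is* valid *if*

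*a) $\alpha,\gamma_1,\dots,\gamma_r$ are distinct and not in $F$,*

*b) in $\psi_\omega$, the node $u$ misses $\alpha$ and the node $v$ misses $\gamma_r$, and*

*c) the $\alpha,\gamma_r$-path $Q$ at $v$ in $\psi_\omega$ is not a short path ending at $u$.*

*A valid trial is* final *if $Q$ is short. Otherwise $P(v,\omega)$ denotes the first $\ell$ edges of $Q$.*

In a valid trial, $u$ can lie on $Q$ only as its far end. Hence $u$ is not on $Q$ if the trial is final, and it is not on $P(v,\omega)$ otherwise.

The coloring $\psi_\omega$ depends neither on $P$ nor on the chosen edge. Each node lies on only one of its $\alpha,\gamma_r$-components, and a component has at most two ends. This gives the property on which our counting rests.

**Observation.** *For fixed $\omega$, each node lies on $P(v,\omega)$ for at most two nodes $v$.*

The next lemma is a randomized form of [19, Proposition 2.1].

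LEMMA 2.1. (CARRYING A COLOR) *If $|F|\le48L^2$, a trial is valid with probability at least $p$.*

*Proof.* The path $P$ contains at least $\ell/(4L)$ disjoint windows of $2L$ consecutive nodes. Fix one of them. By (2.1), each of its nodes misses at least $q/L$ colors outside $F$. If the color $c\notin F$ is missed by $m_c$ nodes of the window, then $\sum_c\binom{m_c}2\ge\sum_c(m_c-1)\ge q$. So two nodes of the window miss at least $q/(2L^2)$ common colors outside $F$. Let $x_0,\dots,x_d$ be the part of $P$ between them, where $1\le d<2L$.

With probability at least $1/(2L^2)$, the color $\alpha$ is one of these common colors. We now reveal $\gamma_1$, the bits $\xi(1,\cdot)$, then $\gamma_2$, and so on. At stage $j$ we maintain that $x_{j-1}$ and $x_d$ miss $\alpha$ in $\varphi_{j-1}$.

By (2.1), with conditional probability at least $1/L$ the color $\gamma_j$ is missed by $x_j$ in $\varphi$ and lies outside $F\cup\{\alpha,\gamma_1,\dots,\gamma_{j-1}\}$. Then $x_j$ also misses it in $\varphi_{j-1}$. If the $\alpha,\gamma_j$-path at $x_j$ is not a short path ending at $x_{j-1}$, we stop and put $\rho=j$. This happens at the latest for $j=d$, where the path is a single node.

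Otherwise $j<d$ and the path has ends $x_j$ and $x_{j-1}$. Since $x_d$ misses $\alpha$, it lies on a different component. With conditional probability at least $1/4$, the first component is shifted and the second is not. Then $x_j$ and $x_d$ miss $\alpha$ in $\varphi_j$.

Thus we reach a stop with probability at least $(2L^2)^{-1}(4L)^{-2L}$. The trial is then valid if $r=\rho$ and the chosen oriented edge is $x_{\rho-1}x_\rho$. These two choices are independent of everything revealed. The events for different windows are disjoint, so the probability of validity is at least
$$\frac{\ell}{4L}\cdot\frac{(4L)^{-2L}}{2L^2}\cdot\frac1{2L}\cdot\frac1{2\ell}=\frac{(4L)^{-2L}}{32L^4}\ge p.\qquad\blacksquare$$

Although an experiment changes the entire graph, a trial needs only a bounded part of it. Put $M=(2\ell+1)^{2L}$.

LEMMA 2.2. (LOCAL SIMULATION) *For every experiment $\omega$ with distinct colors there are node sets $S(x,\omega)$, $x\in V$, with the following properties.*

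*a) $|S(x,\omega)|\le M$, and each node lies in $S(x,\omega)$ for at most $M$ nodes $x$.*

*b) Let $U=S(u,\omega)\cup S(v,\omega)$. The trial $(uv,\omega)$ can be evaluated in time $O_\epsilon(\log N)$ from the slots $U\times C(\omega)$.*

*c) For a valid trial there is a sequence of shifts, its* preparation, *that changes only these slots. It can be applied to any coloring that agrees with $\varphi$ on them. The result agrees with $\psi_\omega$, in the colors $C(\omega)$, at $u$ and at the nodes of $Q$ within distance $\ell$ of $v$ along $Q$. All these nodes belong to $U$.*

*Proof.* For $j\le r$, let $N_j(x)$ consist of the nodes within distance $\ell$ of $x$ along its $\alpha,\gamma_j$-component in $\varphi_{j-1}$. This relation is symmetric, and $|N_j(x)|\le2\ell+1$. So $S(x,\omega)=N_1(N_2(\cdots N_r(x)\cdots))$ satisfies a).

Let $U_r=\{u,v\}$ and $U_{j-1}=N_j(U_j)$, so that $U_0=U$. In the colors $C(\omega)$, the slots of $\varphi_j$ at $U_j$ are determined by those of $\varphi_{j-1}$ at $U_{j-1}$ and by the bits at these nodes. The trial is determined by the slots of $\varphi_{r-1}$ at $U_{r-1}$. A recursion of depth $r$, which samples each bit when it is first needed, proves b).

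For c), go through $j=1,\dots,r-1$ and shift those components that the experiment shifts in round $j$ and that meet $U_j$. Suppose that the actual coloring agrees with $\varphi_{j-1}$ at $U_{j-1}$. These components are short, so they lie in $U_{j-1}$ and are also components of the actual coloring. After the shifts, it agrees with $\varphi_j$ at $U_j$. Induction gives c). ∎

We call $U\times C(\omega)$ the *territory* of the trial.

**2.3 Cutting Long Paths** The following proposition is the main step of the paper.

PROPOSITION 2.1. (CUT) *Let $B$ be a set of at most $L$ colors, and let $P$ be a path with $\ell$ edges, all colored from $B$. We can recolor $O_\epsilon(\log n)$ edges so that*

*a) the coloring stays proper and the set of colored edges is unchanged,*

*b) one edge of $P$ receives a color outside $B$, and*

*c) apart from losing this edge, the color classes of $B$ are unchanged.*

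*For every $\delta\in(0,1)$, this takes time $O_\epsilon(\log N\cdot\log(n/\delta))$ with probability at least $1-\delta$.*

The procedure keeps a stack of valid trials, all evaluated in the original coloring $\varphi$. The stack is initially empty, and $P_0=P$. When it has $t$ entries, we proceed as follows.

1. Let $F$ consist of $B$ and the colors of the top $\min\{t,16L\}$ entries. Repeat independent trials on $P_t$ until one is valid. Push it as entry $t+1$.
2. If its territory meets that of an earlier entry, let $i$ be the first such entry. Pop entries $i+1,\dots,t+1$ and return to step 1.
3. Otherwise, stop if the new trial is final. If it is not, let $P_{t+1}=P(v,\omega)$ and return to step 1.

After $\lceil2\log_2n\rceil$ pushes without stopping, we empty the stack and make a new attempt.

Since $|F|\le L+16L(2L+1)\le48L^2$, Lemma 2.1 applies in step 1. By the choice of $F$, step 2 always pops more than $16L$ entries.

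LEMMA 2.3. *When the procedure stops, its stack yields a recoloring as in Proposition 2.1.*

*Proof.* Let the entries be $(u_iv_i,\omega_i)$ for $1\le i\le t$, and write $\alpha_i,\beta_i$ for the colors $\alpha,\gamma_r$ of $\omega_i$. The territories are pairwise disjoint and contain no color of $B$. So we can perform all the preparations.

Now process $i=t,t-1,\dots,1$. Shift the $\alpha_i,\beta_i$-path at $v_i$, and then give the edge $u_iv_i$ the color $\alpha_i$.

For $i=t$, the shifted path is the short path of a final trial. For $i<t$, the previous step has removed an edge of $P_i$ from the colors $\alpha_i,\beta_i$, so the shifted path is an initial piece of $P_i$. In both cases it avoids $u_i$. After the shift both $u_i$ and $v_i$ miss $\alpha_i$, so the recoloring is proper.

Step $i$ changes only slots in territory $i$, except that it empties the two slots previously held by the edge $u_iv_i$ of $P_{i-1}$. Hence it affects the remaining steps only in the way just described. The classes of $B$ lose exactly the edge $u_1v_1$. Each of the $O(\log n)$ entries changes $O_\epsilon(1)$ edges. ∎

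LEMMA 2.4. *The probability that an attempt makes $s\ge1$ pushes without stopping is at most $n2^{-s}$.*

*Proof.* Give the trial $(uv,\omega)$ the weight $\Pr(\omega)/(2\ell p)$. By Lemma 2.1, this bounds the conditional probability that it is the next trial pushed. Give a sequence of trials the product of their weights. Put $\theta=2/(\ell p)$, so that $\theta^{-2}=64\ell$.

A *chain* on a path $P'$ is a sequence of trials $(u_iv_i,\omega_i)$, $1\le i\le j$, in which the first edge lies on $P'$ and edge $i+1$ lies on $P(v_i,\omega_i)$. Fix $P'$, the experiments, and a node set $Y$. We count backwards the chains whose last edge has an end in $Y$.

There are $|Y|$ choices for this end. If $j\ge2$, the Observation leaves at most two choices for $v_{j-1}$. Given $v_{i+1}$, it likewise leaves at most two for $v_i$. These choices determine all the paths. There are then at most four choices for the last oriented edge and at most two for each earlier one. This gives at most $|Y|4^j$ chains.

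Now let $Y$ depend on the experiments, with $|Y|\le y$ always. Summing over the experiments shows that these chains have total weight at most
$$y\,\theta^j.\tag{2.2}$$

The *shape* of a run of $s$ pushes records how many entries are popped after each push. These numbers have sum at most $s$, so there are at most $\binom{2s}s\le4^s$ shapes. Fix a shape. It partitions the pushes into groups: one for each execution of step 2 that pops entries, and one for the entries left on the stack.

A popped group of size $j$ is a chain on the path of the entry directly below it, its *base*. Its last trial collides with the base. If $U$ is the node set of the territory of the base, the last edge therefore has an end in
$$Y=\{x: S(x,\omega_j)\cap U\ne\emptyset\}.$$
By Lemma 2.2a, $|Y|\le2M^2\le(64\ell)^{4L}=\theta^{-8L}$. Since $j>16L$, (2.2) bounds the weight of the group, for any fixed base, by $\theta^{j/2}$.

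The base of a group is popped later than the group, or never. We can therefore sum out the groups in the order in which they are popped. Each sum is taken with its base fixed, and no remaining group has its base in the group being summed. Finally, the entries left on the stack form a chain on $P_0$. If there are $j$ of them, (2.2) with $Y=V$ bounds their weight by $n\theta^j$.

Each shape thus has probability at most $n\theta^{s/2}$. Since $\theta\le1/64$, the lemma follows. ∎

*Proof of Proposition 2.1.* Correctness is Lemma 2.3. By Lemma 2.4, each attempt fails with probability at most $1/n$, independently of earlier attempts. So with probability at least $1-\delta/2$ there are $O(\log(n/\delta))$ pushes. Each trial is valid with conditional probability at least $p$. By a Chernoff bound, $O_\epsilon(\log(n/\delta))$ trials produce that many pushes, except with probability $\delta/2$. A trial costs $O_\epsilon(\log N)$ time, including the collision test, for which we keep the territories in a search tree. ∎

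**2.4 Removing a Conflict from a Tree** Let $e$ be an uncolored edge.

DEFINITION 2.3. (TREE & CONFLICT) *A* tree *is a sequence of distinct nodes $y_0,\dots,y_m$ with edges $e_1,\dots,e_m$ such that $e_1=e$ joins $y_0$ and $y_1$, and for $i\ge2$*

- *$e_i$ joins $y_i$ to one of $y_0,\dots,y_{i-1}$, and*
- *$e_i$ has a color that is missed by one of $y_0,\dots,y_{i-1}$.*

*A* conflict *is a pair of nodes of the tree together with a color that both miss. The* trunk index *is the least $h\ge0$ such that $e_{i+1}$ joins $y_i$ and $y_{i+1}$ whenever $h<i<m$.*

A prefix with at least two nodes is again a tree, and its trunk index is no larger. A color is *unused* if it appears on no edge of the tree. By (2.1), in a tree with at most $L$ nodes every node misses at least $L$ unused colors.

Consider the $a,b$-path at a node of such a tree. If it has more than $L(\ell+2)$ edges, then its first $L(\ell+2)$ edges include $\ell$ consecutive edges with no end in the tree. We apply Proposition 2.1 to these, with $B$ consisting of $a$, $b$ and the colors on the tree. Afterwards the path has at most $L(\ell+2)$ edges. No slot of a color in $B$ has changed at a tree node, so the tree is still a tree. We call this *trimming* the path. Trimming a shorter path does nothing.

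Trimming may rearrange all other colors. For this reason, auxiliary colors below are chosen only when they are needed.

LEMMA 2.5. (CONFLICT MOVE) *Consider a tree with at most $L$ nodes in which $y_i$ and $y_m$ miss $c$. Let $j\ne i$ and $\max\{i,j\}\le t<m$, and suppose that $c$ does not appear on $e_1,\dots,e_t$. With at most two trims and one shift we obtain one of the following.*

*a) The prefix $y_0,\dots,y_t$ is a tree with a conflict.*

*b) The whole sequence is still a tree, and $y_j$ and $y_m$ miss a color that does not appear on $e_1,\dots,e_t$.*

*Proof.* Choose an unused color $\beta\ne c$ missed by $y_j$, and trim the $c,\beta$-path at $y_j$. If it does not end at $y_i$, shift it. Then $y_i$ and $y_j$ both miss $c$. Neither color appears on the prefix, so a) holds.

Otherwise the $c,\beta$-path at $y_m$ is a different component. Trim and shift it. Now $y_m$ misses $\beta$, while $y_i$ still misses $c$ and $y_j$ still misses $\beta$. All tree edges with these two colors come after $e_t$, so b) holds. ∎

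PROPOSITION 2.2. *Given a tree with at most $L$ nodes and a conflict, we can color $e$, keeping all colored edges colored, with $O(L^3)$ trims, shifts of trimmed paths, and recolorings of single edges.*

*Proof.* We work in rounds. A round starts by passing to the prefix that ends at the later node of the conflict. Thus $y_i$ and $y_m$ miss a color $c$, where $i<m$. If $m=1$, we color $e$ with $c$.

Let $m\ge2$, and let $h$ be the trunk index. We show that $O(L)$ operations give a tree with a conflict, at most $L$ nodes, and a lexicographically smaller pair $(h,m)$. There are at most $L^2$ pairs, so this suffices.

The round ends as soon as we find a conflict in a proper prefix. So we may assume outcome b) whenever we use Lemma 2.5, and we keep writing $i$ and $c$ for the current conflict. We may also assume that $c$ does not appear on $e_1,\dots,e_i$, since otherwise a node before $y_i$ misses it.

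*Step 1: if $i\le h$, we arrange that $c$ does not appear on $e_1,\dots,e_{h+1}$.* This is trivial for $h=0$, so let $h\ge1$.

First we make $i<h$. If $i=h$, choose an unused color $\alpha\ne c$ missed by $y_0$, and trim and shift the $c,\alpha$-path at $y_h$. Neither color appears on $e_1,\dots,e_h$. If the path did not end at $y_0$, then $y_0$ and $y_h$ now both miss $\alpha$, and the round ends. Otherwise $y_0$ now misses $c$ and $y_h$ misses $\alpha$, so we still have a tree. The node $y_m$ still misses $c$, and we put $i=0$.

Now choose an unused color $\alpha\ne c$ missed by $y_i$. Trim the $c,\alpha$-path at $y_m$ and call the result $Q$. It avoids $y_i$, which misses both colors.

Suppose that $Q$ avoids all of $y_0,\dots,y_h$, and shift it. This changes none of $e_1,\dots,e_{h+1}$, because each has an end among those nodes. We still have a tree since $y_i$ misses both colors. Now $y_i$ and $y_m$ miss $\alpha$, which is the conflict required by this step.

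Suppose instead that $z$ is the first node of $Q$ among $y_0,\dots,y_h$. Keep the prefix $y_0,\dots,y_h$ if $z=y_h$, and the prefix $y_0,\dots,y_{h-1}$ otherwise. It contains the distinct nodes $z$ and $y_i$, so it is a tree. Append the part of $Q$ from $z$ back to $y_m$. Since $y_i$ misses $c$ and $\alpha$, this gives a tree with a conflict and trunk index at most $h-1$. If it has more than $L$ nodes, keep the first $L$ and find a conflict among them. The round ends.

*Step 2: we move the conflict to the ends of $e_m$.* If $m=h+1$, then Step 1 has applied. Unless $y_i$ is already an end of $e_m$, use Lemma 2.5 with $t=h$ and with $y_j$ the earlier end of $e_m$.

Let $m>h+1$. If $i\le h$, use Lemma 2.5 with $j=t=h+1$. Then, as long as $h<i<m-1$, use it with $j=t=i+1$. This is allowed because $c$ does not appear on $e_1,\dots,e_i$, and $e_{i+1}$ is incident to $y_i$.

In both cases, the two ends of $e_m$ finally miss a color $c$ that does not appear on $e_1,\dots,e_{m-1}$.

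*Step 3.* The color $\gamma$ of $e_m$ is missed by some $y_g$ with $g<m$, which is not an end of $e_m$. Recolor $e_m$ with $c$. The prefix $y_0,\dots,y_{m-1}$ is still a tree. In it, $y_g$ and the earlier end of $e_m$ both miss $\gamma$. The round ends. ∎

**2.5 The Algorithm** It remains to grow the tree.

PROPOSITION 2.3. *Consider a tree whose node set $X$ has fewer than $L$ nodes and is not tight. With at most one trim and $O_\epsilon(1)$ further changes, we can add a node to the tree or find a conflict.*

*Proof.* Suppose that some color is missed by a node of $X$ and has a second exposed node. If the second node also misses the color, we have a conflict. Otherwise an edge of that color leaves $X$, and we add it to the tree. We call this *direct progress*.

Choose an unused color $\alpha$ missed by $y_0$. Unless it gives direct progress, it is full on $X$. Then $|X|$ is odd and no $\alpha$-edge leaves $X$. As $X$ is not tight, we can find a color $c$ with at least three exposed nodes. Unless $c$ gives direct progress, no node of $X$ misses it. So $c$ is unused, and at least three $c$-edges leave $X$.

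Trim the $\alpha,c$-path at $y_0$. It ends outside $X$, because no other node of $X$ misses $\alpha$ or $c$. Let $u$ be its last node in $X$. The edge that follows $u$ has color $c$.

If $u\ne y_0$, choose an unused color $\beta$ missed by $u$. Unless it gives direct progress, no $\beta$-edge leaves $X$, and we exchange $\alpha$ and $\beta$ on all edges inside $X$.

In either case $u$ now misses $\alpha$. The $\alpha,c$-path at $u$ is the final part of the trimmed path, and it meets $X$ only in $u$. Shift it. We still have a tree, since $\alpha$, $\beta$ and $c$ are unused. Now $u$ misses $c$ and another $c$-edge leaves $X$, which is direct progress. ∎

THEOREM 2.1. (LOCAL EXTENSION) *Let $G$ have maximum degree at most $D$, let $q\ge k$, and let $e$ be uncolored in a $q$-coloring of $G$. If no tight set contains both ends of $e$, then $e$ can be added to the set of colored edges by changing $O_\epsilon(\log n)$ edges.*

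*A randomized algorithm* `Extend` *either does this, or returns a tight set containing both ends of $e$ and leaves the set of colored edges unchanged. It always changes $O_\epsilon(\log n)$ edges. For $q\le2k$ and $\delta\in(0,1)$, it takes time $O_\epsilon(\log N\cdot\log(N/\delta))$ with probability at least $1-\delta$.*

*Proof.* Start with the tree formed by $e$. Apply Proposition 2.3 until its node set is tight, a conflict is found, or it has $L$ nodes. In the last case (2.1) provides a conflict. Given a conflict, apply Proposition 2.2. Altogether we make $O_\epsilon(1)$ calls to Proposition 2.1, $O_\epsilon(1)$ searches for colors, and $O_\epsilon(1)$ other changes. ∎

## 3 A Dynamic Algorithm

With insertions only, we could add a color whenever `Extend` returns a tight set. Deletions are harder. One deletion can lower $\chi'$, and the last color class must then disappear. We therefore use each color above $k$ as sparingly as possible.

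Colors are now positive integers, and an uncolored edge counts as having color $\infty$. For $q\ge k$, let $E_q$ be the set of edges of color at most $q$. A set is *$q$-tight* if it is tight in the $q$-coloring of $E_q$. It is then also $q'$-tight for $k\le q'\le q$.

Let $\nu_q$ be the largest size of a $q$-colorable subset of $E$. We call the *level* $q$ *saturated* if $|E_q|=\nu_q$. Our invariant is that all levels $q\ge k$ are saturated. Call a pair of nodes *heavy* if it is joined by at least $k/L^3$ edges.

LEMMA 3.1. *Let $X$ and $Y$ be $q$-tight.*

*a) $|X|<L$.*

*b) If $X\cap Y\ne\emptyset$, then $X\cup Y$ is $q$-tight.*

*c) The heavy pairs inside $X$ form a connected graph on $X$.*

*Proof.* Each color of $[q]$ is missed by at most one node of $X$, so a) follows from (2.1).

For b), take $v\in X\cap Y$ and a color of $[q]$ missed by $v$. This color matches $X-v$ perfectly, and also $Y-v$. Hence it matches $(X\cap Y)-v$ perfectly. So $|X\cap Y|$ and $|X\cup Y|$ are odd, and
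$$|E_q[X\cup Y]|\ge|E_q[X]|+|E_q[Y]|-|E_q[X\cap Y]|\ge q(|X\cup Y|-1)/2 .$$

For c), split $X$ into two nonempty parts and take a node $w$ in the even part. Each color of $[q]$ missed by $w$ matches $X-w$ perfectly, so it has an edge between the parts. This gives at least $k/L$ edges on fewer than $L^2$ pairs, and one of these pairs is heavy. ∎

A *witness* for level $q$ is an edge outside $E_q$ that lies inside no $q$-tight set.

LEMMA 3.2. *A level $q\ge k$ is saturated if and only if it has no witness.*

*Proof.* A witness can be added to $E_q$ by Theorem 2.1. Conversely, suppose that there is no witness. By Lemma 3.1b, the maximal $q$-tight sets are disjoint. Inside each of them, no $q$-colorable set has more edges than $E_q$. Every edge that is not inside one of them belongs to $E_q$. So $|E_q|=\nu_q$. ∎

The lemma applies to every subgraph of $G$, so the $q$-colorable edge sets form a matroid for $q\ge k$.

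Tight sets are easy to find. We maintain the list of heavy neighbors of each node, and there are at most $L^3$ of them. By Lemma 3.1, only $O_\epsilon(1)$ sets containing a given node can be $k$-tight. For each we compute the least color that is not full on it. In time $O_\epsilon(\log^2N)$, this gives all $q$-tight sets containing the node, for all $q\ge k$ at once.

Running `Extend` on the whole graph with more than $k$ colors could spoil the lower levels. The next proposition avoids this.

PROPOSITION 3.1. (PROMOTION) *Let $e$ be a witness for level $q$, and suppose that the levels $k,\dots,q-1$ are saturated. We can properly recolor $E_q+e$ with the colors $[q]$ so that these levels stay saturated. This takes $O_\epsilon(1)$ calls to* `Extend`, *$O_\epsilon(1)$ other changes, and $O_\epsilon(\log^2N)$ further time.*

*Proof.* For $q=k$, call `Extend` on $E_k+e$.

Let $q>k$. Level $q-1$ has no witness, so $e$ lies inside a maximal $(q-1)$-tight set $X$. Every edge of color $q$ also lies inside a $(q-1)$-tight set. By Lemma 3.1b, no such edge leaves $X$. Each color below $q$ is full on $X$, so it has at most one edge leaving $X$.

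We first recolor the multigraph $H=(X,E_q[X]+e)$, ignoring the edges that leave $X$. Queries about $H$ are answered from the search trees of the pairs in $X$. Since $|X|<L$, each call to `Extend` on $H$ changes $O_\epsilon(1)$ edges.

Call `Extend` with $q$ colors to color $e$. This succeeds because $e$ is a witness. Then go through the fewer than $L$ edges of $H$ that now have color $q$. For each, call `Extend` with $q-1$ colors and try to add it to the first $q-1$ classes. If this fails, the edge keeps color $q$, and it lies inside a $(q-1)$-tight set from then on.

By Lemma 3.2, the first $q-1$ classes now form a largest $(q-1)$-colorable subset of $H$. They contained $(q-1)(|X|-1)/2$ edges originally, so they do again. Thus all colors below $q$ are again full on $X$.

It remains to restore properness at the boundary of $X$. Call a color $c<q$ *misplaced* if it has an edge leaving $X$ at a node $v$ that is not its exposed node. Only colors whose classes have changed can be misplaced, so there are $O_\epsilon(1)$ of them.

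For such $c$ and $v$, choose a color $\alpha<q$ that appears on no edge of $G$ at $v$. Then $v$ is the exposed node of $\alpha$. Exchange $c$ and $\alpha$ inside $X$. Now $c$ is no longer misplaced. If $\alpha$ has an edge leaving $X$, that edge is not at $v$, so $\alpha$ was misplaced already. Hence the number of misplaced colors drops. When it reaches zero, the coloring of $G$ is proper.

Only edges inside $X$ have changed, and every color below $q$ has as many edges there as before. So the lower levels are still saturated. ∎

THEOREM 3.1. (DYNAMIC ALGORITHM) *Consider a multigraph on $n$ nodes that starts empty and undergoes edge insertions and deletions, with all degrees at most $D$. There is a randomized data structure that maintains a proper coloring of all edges such that, after every update,*

*a) all colors are at most $\max\{k,\chi'(G)\}$, and*

*b) for every $q\ge k$, the edges of color at most $q$ form a largest $q$-colorable subset of $E$.*

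*Each update recolors $O_\epsilon(\log n)$ edges. For every $\delta\in(0,1)$, conditioned on any history, it takes time $O_\epsilon(\log N\cdot\log(N/\delta))$ with probability at least $1-\delta$, where $N=nD$.*

*Proof.* Property a) is b) for $q=\max\{k,\chi'(G)\}$. Suppose that b) holds before an update.

For an insertion, add the edge uncolored and let $Z$ consist of its ends. For a deletion, let $Z$ be the union of the $k$-tight sets that contain both ends of the edge, and then remove the edge. By Lemma 3.1, $|Z|\le L$ in both cases. Call the resulting state the *initial state*. It has two properties.

First, $|E_q|\ge\nu_q-1$ for all $q\ge k$. An insertion raises $\nu_q$ by at most one. A deletion lowers $|E_q|$ by at most one and does not raise $\nu_q$.

Second, every witness lies inside $Z$. After an insertion, only the new edge can be a witness. After a deletion, a witness for level $q$ used to lie inside a $q$-tight set. That set is no longer tight, so it contained the deleted edge and is part of $Z$.

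We repeat the following step. Let $q$ be the least unsaturated level, let $f$ be a witness for $q$ whose color $c$ is as large as possible, and apply Proposition 3.1 to $f$.

We maintain a threshold $\tau$, initially $k$, with this property: the levels below $\tau$ are saturated, and for $q'\ge\tau$ the set $E_{q'}$ is as in the initial state. In a step we have $\tau\le q<c$. The levels below $q$ stay saturated. For $q\le q'<c$, the set $E_{q'}$ gains $f$, so level $q'$ becomes saturated by the first property. For $q'\ge c$, the set $E_{q'}$ does not change. We may therefore put $\tau=c$.

It follows that all witnesses lie inside $Z$ throughout, and that they still have their initial colors. When $f$ is chosen, no parallel edge has a color above $c$, since such an edge would also be a witness for $q$. All later witnesses have initial colors above $c$. So each pair of nodes in $Z$ is used at most once, and there are at most $L^2$ steps.

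To find $q$ and $f$, compute for each pair in $Z$ its largest color $c'$ and the least $\lambda\ge k$ for which no $\lambda$-tight set contains the pair. The pair carries a witness exactly for the levels $\lambda,\dots,c'-1$. A $q$-tight set requires $q\le3D/2$, so $\lambda\le2k$. In particular a new edge is a witness for some level, and so it gets colored. The bounds now follow from Proposition 3.1 and Theorem 2.1, which hold for every input coloring. ∎

The degree bound can be dropped if we only need to answer queries for colors.

COROLLARY 3.1. *Suppose that the multigraph starts empty and never has more than $m$ edges. There is a data structure with update time $O_\epsilon(\log^3(nm))$, with high probability, that reports the color of any edge in constant time. Between two updates, the answers form a proper coloring with at most*
$$\max\{\chi'(G),\ (1+\epsilon)\Delta(G)+O(1/\epsilon^2)\}$$
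*colors, where $G$ is the current multigraph.*

*Proof.* Run $O_\epsilon(\log(2m))$ copies of the structure in Theorem 3.1, with parameter $\epsilon/3$ and degree bounds $D_i=\lceil(1+\epsilon/3)^i\rceil$, up to the first $D_i\ge m$. Each node keeps its edges in an array, and it fills the gap left by a deletion with the last entry. Copy $i$ holds the edges whose positions at both ends are at most $D_i$.

An update changes at most three edges in each copy, and we perform the deletion first. Queries are answered from the first copy with $D_i\ge\Delta(G)$. It holds all of $G$, and $D_i\le(1+\epsilon/3)\Delta(G)+1$. ∎

Unlike Theorem 3.1, the corollary does not bound the number of edges that change color, because the answering copy can change.

## 4 Conclusion

Once the number of colors exceeds the degree bound by a constant factor and an additive constant, edge coloring of multigraphs is a local problem. The only obstacles to coloring another edge are tight sets of bounded size. In their absence, logarithmically many changes suffice, whatever the current coloring and the multiplicities are. This is enough to follow the exact chromatic index above that threshold under insertions and deletions.

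Three limitations remain. The constants are exponential in $1/\epsilon^2$, up to a logarithmic factor in the exponent, because we simulate $O(1/\epsilon)$ rounds of shifts. A polynomial dependence would be needed for practical use. The additive term is $O(1/\epsilon^2)$, against $O(1/\epsilon)$ for the static algorithm of [19], and we do not reach the Goldberg–Seymour bound. Finally, the cut is randomized. It is the only randomized step, so a deterministic version of Proposition 2.1 would make all our algorithms deterministic.
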